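# The optimal noise level in pseudo-marginal Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-marginal algorithm is usually tuned so that the log-likelihood estimator has a standard deviation $\sigma$ between 1 and 2. For general targets and proposals, this advice comes from minimizing upper bounds on the computing time. We study the computing time itself. The asymptotic variance is bounded on both sides using a noise-free chain which suppresses moves whose absolute log acceptance ratio is below about $\sigma^2$. It follows that the usual advice can be wrong by an unbounded factor, even under the Gaussian assumptions used to derive it. For slowly mixing chains, the optimal $\sigma^2$ lies asymptotically between 2 and the logarithm of the integrated autocorrelation time. The upper end is attained in variable selection with $p$ covariates, where $\sigma^2\sim\log p$. For reversible jump between nested models differing by $k$ parameters, with $T$ observations, we find $\sigma^2\sim k(k+2)^{-1}\log T$. In contrast, when slow mixing is caused by small steps in some coordinates and the others have a positive proposal, the optimal $\sigma$ lies between 1.68 and 2, and both constants are sharp.

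*Keywords:* Dirichlet form, Intractable likelihood, Metropolis–Hastings algorithm, Reversible jump, Variable selection.

## 1. Introduction

A Metropolis–Hastings algorithm still targets the posterior when the likelihood is replaced by a non-negative unbiased estimate. This device goes back to Lin et al. (2000) and Beaumont (2003). It was formalized as the pseudo-marginal algorithm by Andrieu & Roberts (2009) and combined with particle filters by Andrieu et al. (2010).

The user must decide how precise the estimate should be. The standard criterion is the computing time, that is, the cost of an iteration multiplied by the asymptotic variance of the average of interest. The standard model takes the log-likelihood error to be Gaussian, with a variance $\sigma^2$ which is free of the parameter and inversely proportional to the cost; see Bérard et al. (2014). In this model, Pitt et al. (2012) find the optimum $\sigma=0.92$ when the proposal is the posterior. Sherlock et al. (2015) find $1.81$ in a diffusion limit for random walks on product targets, and Schmon et al. (2021) obtain intermediate values numerically for normal targets.

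For general targets and proposals, Doucet et al. (2015) minimize upper bounds derived from a less efficient chain, and recommend values between 1.0 and 1.7. They point out that their lower bounds concern only that chain. The later bounds of Andrieu et al. (2022) and Sherlock (2024) also lead to noise of order one. Very noisy estimators are known to be competitive under a different cost model, in which precision is gained by averaging independent estimates (Bornn et al., 2017; Sherlock et al., 2017). In the standard model, to our knowledge, it has not been established where the true optimum lies for a general target and proposal, or even whether it is bounded.

We show that it is unbounded, and identify what determines it. Noise of variance $\sigma^2$ obstructs moves whose absolute log acceptance ratio is smaller than about $\sigma^2$, and leaves the others intact. We turn this into two-sided bounds, valid for non-Gaussian and parameter-dependent noise. In the standard model they determine the minimal computing time up to a constant factor. We then find the largest rate at which the optimal noise can grow, and locate the optimum under two common causes of slow mixing. If the cause is small steps, the existing advice is close to the truth. If it is rare transitions, as in model choice, the advice can prescribe too many samples by a logarithmic factor.

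## 2. Metropolis–Hastings chains with an estimated likelihood

Let $\pi$ be the posterior on a space $\Theta$ and let $q$ be a proposal kernel. The acceptance ratio is
$$
r=r(\theta,\vartheta)=\frac{\pi(\mathrm d\vartheta)q(\vartheta,\mathrm d\theta)}{\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)}
$$
on the symmetric set where the two measures are equivalent, and is zero elsewhere (Tierney, 1998). The exact chain $Q_{\rm ex}$ accepts with probability $\min(1,r)$. We write
$$
\varrho(\theta)=\int q(\theta,\mathrm d\vartheta)\min(1,r),\qquad \varrho_*=\inf_\theta\varrho(\theta).
$$
We allow $q$ to propose the current point. Such a proposal has $r=1$ and counts as accepted.

Let $W_\theta>0$ be the ratio of the estimated to the true likelihood at $\theta$. It has mean one and distribution $g_\theta$. From $(\theta,w)$, the pseudo-marginal chain $Q$ proposes $\vartheta\sim q(\theta,\cdot)$ and $w'\sim g_\vartheta$, and accepts with probability $\min(1,rw'/w)$. It is reversible with respect to $\bar\pi(\mathrm d\theta,\mathrm dw)=\pi(\mathrm d\theta)\,w\,g_\theta(\mathrm dw)$.

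Throughout, $h$ is a function of $\theta$ standardized so that $\pi(h)=0$ and $\pi(h^2)=1$, and $\kappa=\pi(|h|)^2$. The inefficiency ${\rm IF}(h,P)$ is the asymptotic variance of averages of $h$ under a stationary chain with kernel $P$. We write $I={\rm IF}(h,Q_{\rm ex})$ and suppose that $0<I<\infty$. The standard model is as follows.

**Assumption 1.** For all $\theta$, $\log W_\theta\sim\mathcal N(-s/2,s)$, where $s=\sigma^2$. The cost of an iteration is proportional to $1/s$.

Under this assumption we write $Q_s$ for $Q$. Following Doucet et al. (2015), the relative computing time is
$$
{\rm RCT}(s)=\frac{{\rm IF}(h,Q_s)}{sI}.
$$
Asymptotic statements refer to a sequence of triples $(\pi,q,h)$, possibly on different spaces. We denote by $s_{\rm opt}=\sigma_{\rm opt}^2$ any sequence for which ${\rm RCT}(s_{\rm opt})/\inf_s{\rm RCT}(s)\to1$.

## 3. Main results

### 3.1 Outline

Doucet et al. (2015) compare $Q$ with the chain $Q^*$ that accepts with probability $\min(1,r)\min(1,w'/w)$. That chain charges every move the same penalty for the noise, whereas $Q$ does not. Under Assumption 1, the current log-noise is near $s/2$ and the proposed one is near $-s/2$. A move with $\log r$ well above $s$ is therefore accepted regardless of the noise. By reversibility, the opposite move also keeps its stationary frequency.

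For $t\ge0$, we accordingly introduce the noise-free chain $P_t$ on $\Theta$ with proposal $q$ and acceptance probability
$$
\min(1,r)\,\min\{1,\exp(|\log r|-t)\}. \tag{1}
$$
The second factor is symmetric in $(\theta,\vartheta)$, so $P_t$ is $\pi$-reversible, and $P_0=Q_{\rm ex}$.

Section 3.2 bounds $Q$ on both sides by such chains. Section 3.3 gives the possible range of $s_{\rm opt}$, and Sections 3.4 and 3.5 locate it in two regimes. The proofs are in Appendix 1.

### 3.2 Two-sided bounds on the inefficiency of the pseudo-marginal chain

We first record some elementary bounds. The inequality ${\rm IF}(h,Q)\ge I$ is due to Andrieu & Vihola (2015). The other two are variants of bounds in Doucet et al. (2015) and Sherlock (2024).

**Lemma 1.** *If $\sup_\theta E(W_\theta^3)<\infty$, then*
$$
\max\{1+I,\ \kappa\inf_\theta E(W_\theta^2)\}\le1+{\rm IF}(h,Q)\le2(1+I)\sup_\theta E(W_\theta^2).
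$$

Under Assumption 1 and for large $I$, these bounds differ by a factor of order $e^s$. They leave open whether the noise has any effect at all. The next theorem decides this for each target, proposal and function.

**Theorem 1.** *Suppose that $\varrho_*>0$ and, for all $\theta$,*
$$
E(W_\theta^{1/2})\le e^{-s_1/8},\qquad E(W_\theta^2)\le e^{s_2},\qquad E(W_\theta^{-1})\le e^{s_2},
$$
*where $s_1,s_2\ge0$. Then*
$$
1+{\rm IF}(h,P_{s_1/4})\ \le\ 1+{\rm IF}(h,Q)\ \le\ \frac8{\varrho_*}\{1+{\rm IF}(h,P_{2s_2})\}. \tag{2}
$$
*Under Assumption 1, this holds with $s_1=s_2=s$.*

The constant multiples of $s$ in (2) change the minimal computing time only by constant factors.

**Corollary 1.** *Under Assumption 1 and with $\varrho_*>0$, let*
$$
C_Q=\inf_{s>0}\frac{1+{\rm IF}(h,Q_s)}s,\qquad C_P=\inf_{t>0}\frac{1+{\rm IF}(h,P_t)}t.
$$

1. *We have $C_P/4\le C_Q\le16\,C_P/\varrho_*$.*
2. *Suppose that $f\in L^2(\pi)$ solves $f-Q_{\rm ex}f=h$. Let $\Lambda$ be the law of a stationary transition of $Q_{\rm ex}$, reweighted by $\{f(\theta)-f(\vartheta)\}^2$. Then*
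$$
1+{\rm IF}(h,Q_1)\le8e\,\Lambda\{\max(1,|\log r|)\}\,C_Q .
$$

**Remark 1.** Consider a sequence of problems with $I$ and $\varrho_*$ bounded away from zero. By Part 1 and Lemma 1, $\sigma=1$ is within a bounded factor of the optimum if and only if ${\rm IF}(h,P_t)\ge c\,tI$ for some $c>0$ and all $t$. By Part 2, it can fail only if the moves that matter for $h$ have large absolute log ratios.

**Remark 2.** One can always arrange that $\varrho_*\ge1/2$ by re-estimating the likelihood at the current point with probability $1/2$. This at most doubles $1+{\rm IF}(h,Q)$, and makes the constants above universal.

To obtain exact constants, we need an upper bound in which $t/s$ and the leading factor can both approach one. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Under Assumption 1 and with $\varrho_*>0$, let $\eta\ge0$, $\lambda=\exp(s+2\eta\sigma)$ and $t\ge\log\lambda$. Then*
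$$
\{1+{\rm IF}(h,Q_s)\}^{1/2}\le\frac{1+2(\lambda e^{-t}/\varrho_*)^{1/2}}{\Phi(\eta)}\{1+{\rm IF}(h,P_t)\}^{1/2}+\Big(\frac{8e^s}{\varrho_*}\Big)^{1/2}.
$$

### 3.3 Range of the optimal noise level under a Gaussian assumption

Define $\tilde I$ by $1+\tilde I=(1+I)/\pi(h^2/\varrho)$. By Proposition 2 of Doucet et al. (2015), this is the inefficiency of $h/\varrho$ along the accepted moves of the exact chain. Their value $\sigma=1.68$ is the optimum for $Q^*$ as $\tilde I\to\infty$. The next theorem treats $Q$, with no structural condition on the target or proposal.

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\tilde I\to\infty$, then for each fixed $\sigma'$, uniformly in $\sigma<\sigma'$,*
$$
{\rm RCT}(\sigma'^2)\le\{1+o(1)\}\,\frac{\sigma e^{-\sigma^2/4}}{\sigma'e^{-\sigma'^2/4}}\,{\rm RCT}(\sigma^2). \tag{3}
$$
*In particular, $\liminf s_{\rm opt}\ge2$.*
2. *If $I\to\infty$ and $\log(1/\kappa)=o(\log I)$, then*
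$$
s_{\rm opt}\le\{1+o(1)\}\log I,\qquad \inf_s{\rm RCT}(s)\ge\{1-o(1)\}/\log I .
$$

*Both bounds in Part 2 are attained by the sampler in Part 2 of Corollary 2.*

**Remark 3.** By (3), when $\tilde I\to\infty$ the choice $\sigma=1.68$ asymptotically costs at most 3.4% more than any smaller value. Larger values, on the other hand, can save a factor of order $\log I$. The chain $Q^*$ cannot detect this, since its relative computing time is never below 1.5.

### 3.4 Optimizing the computing time when transitions are rare

Partition $\Theta$ into $\Theta_0$ and $\Theta_1$, and let $h$ be the standardized indicator of $\Theta_0$. Define $L$ by
$$
e^{-L}=\int_{\Theta_0}\pi(\mathrm d\theta)Q_{\rm ex}(\theta,\Theta_1).
$$
The restriction of $Q_{\rm ex}$ to a set is obtained by rejecting moves that leave it. By spectral gap we mean the right spectral gap.

**Assumption 2.** We have $L\to\infty$, and:

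1. $\pi(\Theta_0)$ and $\pi(\Theta_1)$ are bounded away from zero;
2. $\varrho_*$ and the spectral gaps of the restrictions of $Q_{\rm ex}$ to $\Theta_0$ and $\Theta_1$ are at least $e^{-o(L)}$;
3. $\sup_{\theta\in\Theta_0}Q_{\rm ex}(\theta,\Theta_1)\le e^{-L+o(L)}$;
4. for a stationary transition of $Q_{\rm ex}$ conditioned to go from $\Theta_0$ to $\Theta_1$, $L^{-1}\log r$ converges in distribution to a random variable $X>0$.

**Theorem 3.** *Under Assumptions 1 and 2, let $M=\max_{0\le u\le1}u\,{\rm pr}(X\ge u)$. Then $\log I\sim L$ and*
$$
\inf_s{\rm RCT}(s)\sim\frac1{M\log I}.
$$
*Every limit point of $s_{\rm opt}/\log I$ maximizes $u\,{\rm pr}(X\ge u)$ over $[0,1]$.*

The trade-off has a simple reading. Taking $s=uL$ divides the cost of an iteration by $uL$ and retains a fraction ${\rm pr}(X\ge u)$ of the transitions between the two sets. Beyond $u=1$, the time spent at overestimated likelihoods dominates.

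### 3.5 Optimizing the computing time when steps are small

Let $\theta=(x,y)$, and propose the two components independently from kernels $q_1$ and $q_2$. These are reversible with respect to $\sigma$-finite measures $\nu_1$ and $\nu_2$. Let $\pi$ have a positive density $\omega(x,y)$ with respect to $\nu_1\otimes\nu_2$.

**Assumption 3.** We have $I\to\infty$, and for a fixed $\gamma>0$ and some $\epsilon\to0$:

1. $|\log\omega(x',y)-\log\omega(x,y)|\le\epsilon$ for all $y$ and almost all proposed moves from $x$ to $x'$;
2. $q_2$ is a positive operator on $L^2(\nu_2)$;
3. for each $x$, the Metropolis–Hastings chain for $\pi(\mathrm dy\mid x)$ with proposal $q_2$ has spectral gap at least $\gamma$, and accepts with probability at least $\gamma$ from every point.

Condition 2 covers independent proposals and normal or Student-$t$ random walks. No restriction is placed on the dimensions, or on the smoothness or number of modes of the target in $y$. Moves in $y$ may be large, so $Q$ need not be close to $Q^*$. Beskos et al. (2018) study a related two-scale regime without noise.

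**Theorem 4.** *Let $\sigma_*=1.68\ldots$ be the maximizer of $\sigma^2\Phi(-\sigma/\surd2)$. Under Assumptions 1 and 3,*
$$
\sigma_*\le\liminf\sigma_{\rm opt}\le\limsup\sigma_{\rm opt}\le2 .
$$
*Neither constant can be improved.*

### 3.6 Discussion

The two constants of Theorem 4 appear in Sherlock et al. (2015) and Doucet et al. (2015) as the limits, for small and large step sizes, of an explicit formula in which $\log r$ is Gaussian. Theorem 4 shows that they bound the optimum for the asymptotic variance without this form for $\log r$. Sherlock (2016) proves a related result for the optimal step size in the high-dimensional limit, with log-concave noise.

The exact chain is very inefficient in both Theorem 3 and Theorem 4, yet the optima have different orders. Its inefficiency therefore does not determine the noise level. One also needs the log ratios of the moves that limit mixing.

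Our results have three limitations. The constants in Theorem 1 are not sharp. We do not know whether the lower bound $\surd2$ on $\sigma_{\rm opt}$ in Theorem 2 can be raised to $\sigma_*$. Finally, the savings are logarithmic, as Theorem 2 shows they must be, and we have not measured them numerically.

## 4. Applications

The proofs for this section are in Appendix 2.

### 4.1 Variable selection

Let $\theta\subseteq\{1,\dots,p\}$ be the set of included covariates. The add–delete sampler makes each of three proposals with probability $1/3$:

- add a covariate drawn uniformly from $\{1,\dots,p\}$;
- delete a covariate drawn uniformly from $\theta$;
- keep $\theta$ and re-estimate its likelihood.

If the addition or deletion is impossible, $\theta$ itself is proposed. For comparison, let $Q_{\rm flip}$ be the exact-likelihood sampler which proposes to flip one uniformly chosen indicator, as in Madigan & York (1995).

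**Corollary 2.** *Let Assumption 1 hold and let $p\to\infty$.*

1. *Let $\pi$ be any posterior supported on models of size at most $p^{o(1)}$, and let $\kappa\ge p^{-o(1)}$. If $s=u\log p$ with $u<1$ fixed, then*
$$
{\rm IF}(h,Q_s)\le\{3+o(1)\}\,{\rm IF}(h,Q_{\rm flip}).
$$
2. *Suppose that, under $\pi$, the first covariate is included independently of the others with a fixed probability $\pi_1\in(0,1)$, and the mean model size is $p^{o(1)}$. Let $h$ be its standardized indicator. Then $I\sim6\pi_1p$ and*
$$
s_{\rm opt}\sim\log p,\qquad\inf_s{\rm RCT}(s)\sim1/\log p,
$$
*whereas ${\rm RCT}(s)\to1/s$ for each fixed $s$.*

The factor 3 arises only because additions are proposed a third as often. In Part 2, the joint posterior of the other covariates is arbitrary apart from its mean size.

The effect does not rely on Gaussian noise. Consider a random effects model with $T$ units, whose likelihood is estimated using $N$ importance samples per unit, at a cost proportional to $N$.

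**Assumption 4.** For each $\theta$, $W_\theta$ is a product of $T$ independent averages, each of $N$ independent and identically distributed weights. The weights have mean one, variance at least $1/K$ and values in $[1/K,K]$, where $K$ is fixed. Their distributions may depend on the unit and on $\theta$.

**Corollary 3.** *In Part 2 of Corollary 2, replace Assumption 1 by Assumption 4 and suppose that $\log p=o(T)$. Then the minimizer of $N\,{\rm IF}(h,Q)$ is of exact order $T/\log p$. Taking $N$ proportional to $T$, as the usual rule prescribes, loses a factor of order $\log p$.*

### 4.2 Reversible jump between nested models

Let $\Theta_0$ and $\Theta_1$ be two models with posterior probabilities bounded away from zero. Their common parameters have the same posterior in both. The larger model has an extra parameter $\xi\in\mathbb R^k$, which is a posteriori independent of these and has the large-sample distribution $\mathcal N(\hat\xi,\Sigma/T)$. Here $k$ and $\Sigma$ are fixed, and $\hat\xi\to\xi_0$ as $T\to\infty$.

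With probability $1/2$ the sampler proposes to change model (Green, 1995). It does so by dropping $\xi$, or by drawing $\xi$ from a fixed density $b$, such as the prior, which is continuous and positive at $\xi_0$. Otherwise it makes a within-model move, whose spectral gap and acceptance probabilities are bounded below uniformly in $T$.

**Corollary 4.** *Under Assumption 1, for estimating the posterior model probabilities,*
$$
s_{\rm opt}\sim\frac k{k+2}\log T,\qquad\inf_s{\rm RCT}(s)\sim\Big(\frac{k+2}k\Big)^{1+k/2}\frac1{\log T}.
$$

### 4.3 Tail probabilities of a normal posterior

Even for a normal target, no single noise level suits all functions.

**Corollary 5.** *Let $\pi=\mathcal N(0,1)$, let $q$ be a normal random walk with fixed step size, and let $h$ be the standardized indicator of $\{\theta>\tau\}$. Under Assumption 1, as $\tau\to\infty$, we have $I\to3$, $s_{\rm opt}\to\infty$ and $\inf_s{\rm RCT}(s)\to0$.*

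## Appendix 1

For a reversible kernel $P$, let $\mathcal E_P(f)=\langle f,f-Pf\rangle$ be its Dirichlet form. The spectral theorem gives the standard formula
$$
V(P):=\frac{1+{\rm IF}(h,P)}2=\sup_f\frac{\langle h,f\rangle^2}{\mathcal E_P(f)}; \tag{4}
$$
see Caracciolo et al. (1990). The supremum may be taken over square integrable or over bounded functions. We write $V_s=V(Q_s)$, $V_0=V(Q_{\rm ex})$, $\mathcal E_s=\mathcal E_{Q_s}$ and $\mathcal E_{\rm ex}=\mathcal E_{Q_{\rm ex}}$.

Given $(\theta,\vartheta)$, let $W\sim g_\theta$ and $W'\sim g_\vartheta$ be independent, and put
$$
J_F=E[\min(W,rW')\{F(\theta,W)-F(\vartheta,W')\}^2].
$$
Let $\mu(\mathrm d\theta,\mathrm d\vartheta)=\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)\{1(r>1)+1(r=1)/2\}$. By reversibility,
$$
\mathcal E_Q(F)=\frac12\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)J_F=\mu(J_F),\qquad
\mathcal E_{P_t}(f)=\mu[\min(1,re^{-t})\{f(\theta)-f(\vartheta)\}^2]. \tag{5}
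$$

For a weight function $\alpha(w)$, which may also depend on $\theta$, let $F_\alpha(\theta)=E\{\alpha(W)F(\theta,W)\}$. When $\alpha(w)=w$ we write $\bar F$, so that $\bar\pi(hF)=\pi(h\bar F)$. The next lemma is a form of the usual comparison of Dirichlet forms by flows. Sherlock (2024) uses a related Cauchy–Schwarz argument with size-biased weights at both ends of a move. Here the weights at the two ends will differ.

**Lemma 2.** *Let $F$ be bounded, and suppose that $E\alpha(W)=E\beta(W)=1$ and $E\psi(W)=0$ for all $\theta$.*

*(a) If $r>0$, then*
$$
\{F_\alpha(\theta)-F_\beta(\vartheta)\}^2\le J_F\,E\{\alpha(W)^2\beta(W')^2/\min(W,rW')\}.
$$

*(b) If $E\{\psi(W)^2\beta(W')^2/\min(W,W')\}\le K_0$ for all $\theta,\vartheta$, then $\pi(\varrho F_\psi^2)\le2K_0\,\mathcal E_Q(F)$.*

*(c) If $|\psi(w)|\le cw$ and $\sup_\theta E(W_\theta^2)\le S$, then $\pi(\varrho F_\psi^2)\le4c^2S\,\mathcal E_Q(F)$.*

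*(d) For bounded $f$ and $\tilde f$ on $\Theta$,*
$$
\mathcal E_{P_t}(f)^{1/2}\le\mu[\min(1,re^{-t})\{f(\theta)-\tilde f(\vartheta)\}^2]^{1/2}+[e^{-t}\pi\{\varrho(f-\tilde f)^2\}/\varrho_*]^{1/2}.
$$

*Proof.* Let $H=F(\theta,W)-F(\vartheta,W')$. By independence,
$$
F_\alpha(\theta)-F_\beta(\vartheta)=E\{\alpha(W)\beta(W')H\},\qquad F_\psi(\theta)=E\{\psi(W)\beta(W')H\}.
$$
The Cauchy–Schwarz inequality gives (a), and also $F_\psi(\theta)^2\le K_0E\{\min(W,W')H^2\}$. As in the construction of $Q^*$, we have $\min(1,r)\min(W,W')\le\min(W,rW')$. Hence $\min(1,r)F_\psi(\theta)^2\le K_0J_F$, and integration gives (b).

For (c), take $\beta(w)=w$ and use
$$
W'^2/\min(W,W')\le W'+W'^2/W, \tag{6}
$$
which gives $K_0=2c^2S$. Part (d) follows from the triangle inequality, because $\mu\{r\phi(\vartheta)\}\le\pi(\phi)$ for every $\phi\ge0$. ∎

*Proof of Lemma 1.* For a function $f$ of $\theta$ alone, $J_f\le\{f(\theta)-f(\vartheta)\}^2$. Thus (4) and (5) give $V(Q)\ge V_0$.

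Let $S=\sup_\theta E(W_\theta^2)$. With $\alpha(w)=\beta(w)=w$ and $r\ge1$, the expectation in Lemma 2(a) is at most $2S$, by (6). Therefore
$$
\mathcal E_{\rm ex}(\bar F)\le2S\,\mathcal E_Q(F), \tag{7}
$$
and $V(Q)\le2SV_0$.

Finally take $F(\theta,w)={\rm sign}\{h(\theta)\}\,w/E(W_\theta^2)$, for which $\bar\pi(hF)=\pi(|h|)$. By symmetry and $\min(W,rW')\le W$,
$$
\mathcal E_Q(F)\le2\int\pi(\mathrm d\theta)q(\theta,\mathrm d\vartheta)E\{WF(\vartheta,W')^2\}\le2/\inf_\theta E(W_\theta^2).
$$
Substitution in (4) gives the remaining bound. ∎

*Proof of Theorem 1.* For $r\ge1$, we have
$$
E\min(W,rW')\le\min(1,r^{1/2}e^{-s_1/4})\le\min(1,re^{-s_1/4}).
$$
Restricting (4) to functions of $\theta$ proves the lower bound.

For the upper bound, let $S=e^{s_2}$ and $t=2s_2$. Given a bounded $F$, take $f=\bar F$ and $\tilde f(\theta)=EF(\theta,W)$. Since
$$
E\{W^2/\min(W,rW')\}\le1+S^2/r\le2/\min(1,re^{-t}),
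$$
Lemma 2(a) bounds the first term in Lemma 2(d) by $\{2\mathcal E_Q(F)\}^{1/2}$.

Next apply Lemma 2(b) with $\psi(w)=w-1$ and $\beta(w)=w$. By (6), the expectation there is at most
$$
E(W-1)^2+S\,E\{(W-1)^2/W\}\le(S-1)+S(S-1)\le e^t.
$$
The second term in Lemma 2(d) is thus at most $\{2\mathcal E_Q(F)/\varrho_*\}^{1/2}$. Hence $\mathcal E_{P_t}(\bar F)\le8\mathcal E_Q(F)/\varrho_*$, and the result follows from (4). ∎

*Proof of Corollary 1.* Part 1 follows on dividing (2) by $s$ and taking infima. In Part 2, $\pi(hf)=\mathcal E_{\rm ex}(f)=V_0$. Using $f$ in (4) gives $V(P_t)\ge V_0/\Lambda\{\min(1,e^{|\log r|-t})\}$. For $D\ge0$ we have $t\min(1,e^{D-t})\le\max(1,D)$, so
$$
C_P\ge(1+I)/\Lambda\{\max(1,|\log r|)\}.
$$
Combine this with $C_Q\ge C_P/4$ and the bound $1+{\rm IF}(h,Q_1)\le2e(1+I)$ of Lemma 1. ∎

*Proof of Proposition 1.* Write $\Phi=\Phi(\eta)$ and $m=\lambda^{1/2}$, and take
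$$
\alpha(w)=w\,1(w\le m)/\Phi,\qquad\beta(w)=1(w\ge1/m)/\Phi .
$$
Both have mean one, because the size-biased law of $\log W$ is $\mathcal N(s/2,s)$. Let $f=F_\alpha$ and $\tilde f=F_\beta$. Where both weights are non-zero, $W/W'\le\lambda$, so
$$
\frac{\alpha(W)^2\beta(W')^2}{\min(W,rW')}\le\Phi^{-2}\alpha(W)\beta(W')\max(1,\lambda/r).
$$
As $e^t\ge\lambda$, Lemma 2(a) bounds the first term in Lemma 2(d) by $\Phi^{-1}\mathcal E_s(F)^{1/2}$.

Now apply Lemma 2(b) with $\psi=\alpha-\beta$, using $\alpha$ as the weight on $W'$. The expectation there is at most
$$
\Phi^{-1}E[\{\alpha(W)^2+\beta(W)^2\}\max(1,m/W)]\le\Phi^{-2}(m+\lambda)\le2\lambda\Phi^{-2}.
$$
Consequently,
$$
\mathcal E_{P_t}(f)^{1/2}\le\Phi^{-1}\{1+2(\lambda e^{-t}/\varrho_*)^{1/2}\}\,\mathcal E_s(F)^{1/2}.
$$
Since $\Phi\ge1/2$, we have $|w-\alpha(w)|\le w$. Lemma 2(c) then gives $\pi\{(\bar F-f)^2\}\le4e^s\mathcal E_s(F)/\varrho_*$. Insert these two bounds in
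$$
|\bar\pi(hF)|\le\{V(P_t)\mathcal E_{P_t}(f)\}^{1/2}+\pi\{(\bar F-f)^2\}^{1/2}
$$
and use (4). ∎

We will use Proposition 1 in the following form. Suppose that $L\to\infty$, $\varrho_*\ge e^{-o(L)}$, and $0<u<u'$ are fixed. Taking $\eta=L^{1/4}$ gives, uniformly in $s\le uL$,
$$
V_s^{1/2}\le\{1+o(1)\}V(P_{u'L})^{1/2}+e^{uL/2+o(L)}. \tag{8}
$$

*Proof of Theorem 2.* For Part 1, regard $F$ as a function of $\theta$ and $z=\log w$. Let $\varphi_s$ be the $\mathcal N(0,s)$ density, so that $z$ has density $e^{-z/2-s/8}\varphi_s(z)$. In the variables $m=(z+z')/2$ and $\zeta=z'-z$,
$$
J_F=e^{-s/4}\iint\varphi_{s/2}(m)\varphi_{2s}(\zeta)\min(e^{-\zeta/2},re^{\zeta/2})\{F(\theta,m-\zeta/2)-F(\vartheta,m+\zeta/2)\}^2\,\mathrm dm\,\mathrm d\zeta .
$$
Let $s<s'$ and define $G(\theta,z)=EF(\theta,z+Z)$, where $Z\sim\mathcal N\{0,(s'-s)/2\}$. Apply Jensen's inequality to $J_G$, using the same $Z$ at both ends of the move. This leaves $\zeta$ unchanged and replaces $\varphi_{s/2}$ by $\varphi_{s'/2}$. Since $\varphi_{2s}\le(s'/s)^{1/2}\varphi_{2s'}$,
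$$
\mathcal E_s(G)\le(s'/s)^{1/2}e^{(s'-s)/4}\,\mathcal E_{s'}(F). \tag{9}
$$

Averaging $G$ over the stationary noise law $\mathcal N(s/2,s)$ is the same as averaging $F$ over $\mathcal N\{s/2,(s+s')/2\}$. The density of the latter with respect to $\mathcal N(s'/2,s')$ is at most
$$
\{2s'/(s+s')\}^{1/2}e^{(s'-s)/4}\le2^{1/2}e^{s'/4}.
$$
The difference between the two averages of $F$ is therefore of the form $F_\psi$ in Lemma 2(c), at noise level $s'$, with $c=2^{1/2}e^{s'/4}$. Together with (4) and (9), this gives
$$
V_{s'}^{1/2}\le\{(s'/s)^{1/2}e^{(s'-s)/4}V_s\}^{1/2}+3e^{3s'/4}\pi(h^2/\varrho)^{1/2}.
$$
Now $\pi(h^2/\varrho)=2V_0/(1+\tilde I)=o(V_{s'})$. Also $I\ge\tilde I\to\infty$, so ${\rm IF}(h,Q_s)\sim2V_s$ uniformly in $s$. This proves (3). The function $\sigma e^{-\sigma^2/4}$ is strictly increasing on $(0,\surd2]$, so taking $\sigma'=\surd2$ gives $\liminf s_{\rm opt}\ge2$.

For Part 2, compare $s_{\rm opt}$ with $s=1$. Lemma 1 gives $\kappa e^{s_{\rm opt}}\le1+Cs_{\rm opt}I$ for a constant $C$, and hence $s_{\rm opt}\le\{1+o(1)\}\log I$. The second bound follows because ${\rm RCT}(s)\ge1/s$. ∎

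*Proof of Theorem 3.* Let $V_*=\pi(\Theta_0)\pi(\Theta_1)e^L$. Writing $f_i$ for the mean of $f$ on $\Theta_i$, we have $\pi(hf)^2=\pi(\Theta_0)\pi(\Theta_1)(f_0-f_1)^2$.

We begin with a lower bound. For $D\ge0$, let $\rho_s(D)=E\min(W,e^DW')\le1$. Taking the indicator of $\Theta_0$ in (4) gives
$$
V_s\ge V_*/E\rho_s(|\log r|), \tag{10}
$$
where the expectation is over the conditioned transition of Assumption 2. For $D\le s$, use $\min(W,e^DW')\le W^{1-a}(e^DW')^a$ with $a=(s-D)/(2s)$ to obtain
$$
\rho_s(D)\le\exp\{-(s-D)^2/(4s)\}. \tag{11}
$$

For the upper bound, fix $0\le u'<u''$ with $u'<1$ and ${\rm pr}(X>u'')>0$, and put $t=u'L$. Let $\mu'$ be the restriction of $\mu$ to moves from $\Theta_0$ to $\Theta_1$ with $\log r>u''L$. It has three properties:

- its mass is at least $\{{\rm pr}(X>u'')-o(1)\}e^{-L}$;
- $\mu'[\{f(\theta)-f(\vartheta)\}^2]\le\mathcal E_{P_t}(f)$, by (5);
- its marginals are at most $e^{-L+o(L)}\pi$ and $e^{-u''L}\pi$, respectively.

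The spectral gaps within the two sets give
$$
\sum_{i=0,1}\int_{\Theta_i}(f-f_i)^2\,\mathrm d\pi\le e^{o(L)}\mathcal E_{\rm ex}(f)\le e^{t+o(L)}\mathcal E_{P_t}(f).
$$
Write $f_0-f_1=\{f_0-f(\theta)\}+\{f(\theta)-f(\vartheta)\}+\{f(\vartheta)-f_1\}$ and take norms in $L^2(\mu')$. Because $u'<\min(1,u'')$, the first and third terms have norm $o(1)\mathcal E_{P_t}(f)^{1/2}$, uniformly in $f$. Hence
$$
\limsup V(P_{u'L})/V_*\le1/{\rm pr}(X>u''). \tag{12}
$$

Taking $u'=0$ and $u''\downarrow0$, and using (10) at $s=0$, we find $V_0\sim V_*$. Thus $\log I\sim L$. Next let $0<u<1$ with ${\rm pr}(X>u)>0$. Combining (8) and (12), and letting $u',u''\downarrow u$, gives $\limsup V_{uL}/V_0\le1/{\rm pr}(X>u)$. Since $\sup_{u<1}u\,{\rm pr}(X>u)=M$,
$$
\limsup L\inf_s{\rm RCT}(s)\le1/M. \tag{13}
$$

By Theorem 2, every limit point $u$ of $s_{\rm opt}/L$ lies in $[0,1]$. Along the corresponding subsequence, (10) and (11) give
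$$
\limsup\{L\,{\rm RCT}(s_{\rm opt})\}^{-1}\le u\,{\rm pr}(X\ge u)\le M.
$$
Comparison with (13) proves both remaining claims. ∎

*Proof of Theorem 4.* Define
$$
A_s(x,x')=\int\nu_2(\mathrm dy)q_2(y,\mathrm dy')\,E\min\{\omega(x,y)W,\omega(x',y')W'\},\qquad A_s(x)=A_s(x,x).
$$
For a function $f$ of $x$ alone,
$$
\mathcal E_s(f)=\frac12\int\nu_1(\mathrm dx)q_1(x,\mathrm dx')A_s(x,x')\{f(x)-f(x')\}^2.
$$
Let $U_s\le V_s$ be the supremum in (4) over such functions. We first control the dependence of $U_s$ on $s$, and then show that $V_s\sim U_s$.

*Step 1.* Let $\varpi$ be the Cauchy distribution with scale $1/2$, whose characteristic function is $e^{-|D|/2}$. For $a,b>0$,
$$
\min(a,b)=\int a^{1/2+iv}b^{1/2-iv}\,\varpi(\mathrm dv). \tag{14}
$$
Since $E(W^{1/2\pm iv})=e^{-s(1/4+v^2)/2}$, we obtain $A_s(x)=\int e^{-s(1/4+v^2)}G_x(v)\,\varpi(\mathrm dv)$, where
$$
G_x(v)=\int\nu_2(\mathrm dy)q_2(y,\mathrm dy')\,\omega(x,y)^{1/2+iv}\omega(x,y')^{1/2-iv}.
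$$
The integrals converge absolutely because $\omega(x,\cdot)^{1/2}\in L^2(\nu_2)$. Positivity of $q_2$ gives $G_x\ge0$, so $e^{s/4}A_s(x)$ is non-increasing in $s$.

With $D=\log(b/a)$, (14) also gives
$$
E\min(aW,bW')=(ab)^{1/2}\int_s^\infty e^{-u/4}\varphi_{2u}(0)\,e^{-D^2/(4u)}\,\mathrm du.
$$
Indeed, both sides have the same derivative in $s$ and vanish at infinity. At $a=b=1$ this equals $a_s:=2\Phi\{-(s/2)^{1/2}\}$. As $e^{-D^2/(4u)}$ is non-decreasing in $u$, the ratio $E\min(aW,bW')/a_s$ is non-decreasing in $s$. This last fact is equivalent to a part of Lemma 1 of Sherlock (2016). It follows that $A_s(x)/a_s$ is non-decreasing.

By Assumption 3, $e^{-\epsilon}\le A_s(x,x')/A_s(x)\le e^\epsilon$. Hence, for all $s<s'$,
$$
e^{-2\epsilon}e^{(s'-s)/4}\,U_s\le U_{s'}\le e^{2\epsilon}(a_s/a_{s'})\,U_s. \tag{15}
$$

*Step 2.* We claim that, for bounded $H(x,y)$,
$$
\pi\{{\rm var}(H\mid x)\}\le(2e^\epsilon/\gamma)\,\mathcal E_{\rm ex}(H). \tag{16}
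$$
Let $c_x(\mathrm dy,\mathrm dy')=\nu_2(\mathrm dy)q_2(y,\mathrm dy')\min\{\omega(x,y),\omega(x,y')\}$. By (14), $c_x\{\phi(y)\phi(y')\}\ge0$ for bounded $\phi$. This is the positivity property of Baxendale (2005) and Doucet et al. (2015, Proposition 3). Expanding the square therefore gives
$$
c_x[\{\phi_1(y)-\phi_2(y')\}^2]\ge\frac12\sum_{i=1,2}c_x[\{\phi_i(y)-\phi_i(y')\}^2],
$$
since the two sides differ by $c_x\{(\phi_1-\phi_2)(y)(\phi_1-\phi_2)(y')\}$. In $\mathcal E_{\rm ex}(H)$, the measure on $(y,y')$ for given $(x,x')$ is at least $e^{-\epsilon}c_x$. Taking $\phi_1=H(x,\cdot)$ and $\phi_2=H(x',\cdot)$, and applying the spectral gap at $x$ to $\phi_1$, proves (16).

*Step 3.* Fix $s\ge0$, and let $C$ denote constants depending only on $s$ and $\gamma$. Let $h_1=\pi(h\mid x)$. On functions of $x$, define the non-negative self-adjoint operator $\mathcal Lf=\bar\pi(f-Q_sf\mid x)$. For $\delta>0$, take $f=(\delta+\mathcal L)^{-1}h_1$. As $U_s<\infty$, the spectral theorem gives $\mathcal E_s(f)\le U_s$, $\|\mathcal Lf\|\le1$, and $\mathcal Lf\to h_1$ as $\delta\to0$. Norms are in $L^2(\pi)$.

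From $(x,y,w)$, let $\chi(x')$ be the acceptance probability given that $x'$ is proposed. Then $|\chi(x')-\chi(x)|\le\epsilon$. Writing $\Delta=f-q_1f$ and $\Gamma(x)^2=\int q_1(x,\mathrm dx')\{f(x)-f(x')\}^2$, we obtain
$$
|f-Q_sf-\chi(x)\Delta|\le\epsilon\Gamma.
$$
The conditional mean of $\chi(x)$ given $x$ is at least $\gamma a_s$. This implies $\|\Gamma\|^2\le C\mathcal E_s(f)$ and, on averaging the last display, $|\Delta|\le C(|\mathcal Lf|+\epsilon\Gamma)$. The residual
$$
R=h-h_1+\mathcal Lf-(f-Q_sf)
$$
thus has mean zero given $x$, and satisfies $|R(\theta,w)|\le B(\theta)$ for some $B$ with $\|B\|\le C(1+\epsilon U_s^{1/2})$.

Let $F$ be bounded and write $R=\bar R+(R-\bar R)$. Since $\bar R$ has mean zero given $x$, (16) and (7) give
$$
|\bar\pi(\bar RF)|=|\pi(\bar R\bar F)|\le C\|B\|\,\mathcal E_s(F)^{1/2}.
$$
Lemma 2(c), with $\psi=w(R-\bar R)/B$ and $\varrho_*\ge\gamma e^{-\epsilon}$, gives the same bound for $|\bar\pi\{(R-\bar R)F\}|$. Moreover, $|\langle f-Q_sf,F\rangle|\le\{U_s\mathcal E_s(F)\}^{1/2}$. Letting $\delta\to0$ in
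$$
h=(h_1-\mathcal Lf)+(f-Q_sf)+R,
$$
we conclude that $V_s^{1/2}\le(1+C\epsilon)U_s^{1/2}+C$. Since $V_s\ge V_0\to\infty$, this shows that $V_s\sim U_s$ for each fixed $s$.

*Step 4.* Let $s_*=\sigma_*^2$. Apply Step 3 at $s_*$ and at 4, and use $V_s\ge U_s$ elsewhere. By (15), uniformly in $s$,
$$
\frac{{\rm RCT}(s)}{{\rm RCT}(s_*)}\ge\{1-o(1)\}\frac{s_*a_{s_*}}{sa_s}\quad(s<s_*),\qquad
\frac{{\rm RCT}(s)}{{\rm RCT}(4)}\ge\{1-o(1)\}\frac{4e^{s/4-1}}s\quad(s>4).
$$
The function $sa_s$ is strictly log-concave in $\sigma$, with its maximum at $s_*$, and $e^{s/4}/s$ is strictly increasing for $s\ge4$. The stated bounds follow.

For sharpness, let $x$ follow a random walk on a circle with vanishing step size, and let $h$ be a fixed smooth function of $x$. Let $\omega$ depend only on $y$, and take $q_2(y,\cdot)=\nu_2$. Then $U_s=U_0A_0/A_s$, so the limit points of $s_{\rm opt}$ maximize $sA_s$.

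If $\omega$ is constant, then $A_s\propto a_s$ and the maximizer is $s_*$. Suppose instead that $\log\omega$ is uniform on an interval of length $\ell$, under the law proportional to $\omega^{1/2}\nu_2$. The weights are bounded above and below, so Assumption 3 holds for each fixed $\ell$. Here $G_x(v)\propto\sin^2(\ell v/2)/v^2$, which concentrates at zero as $\ell\to\infty$. Thus $A_s/A_0\to e^{-s/4}$ locally uniformly, and the maximizers tend to 4. ∎

## Appendix 2

*Proof of Corollary 2.* We have $\varrho_*\ge1/3$. For $j\notin\theta$, let
$$
a=\frac{\pi(\theta)}{3p},\qquad b=\frac{\pi(\theta\cup\{j\})}{3(|\theta|+1)}.
$$
The coefficient of $\{f(\theta)-f(\theta\cup\{j\})\}^2$ in $\mathcal E_{P_t}(f)$ is
$$
\min\{\min(a,b),e^{-t}\max(a,b)\}\ge\min(a,be^{-t}). \tag{17}
$$

For Part 1, let $k$ be the largest model size. The corresponding coefficient for $Q_{\rm flip}$ is $\min\{\pi(\theta),\pi(\theta\cup\{j\})\}/p$. If $ke^t\le p$, then (17) is at least a third of this, so $V(P_t)\le3V(Q_{\rm flip})$. The coefficients for $Q_{\rm flip}$ sum to at most $k/p$. Taking $f={\rm sign}(h)$ in (4) therefore gives $V(Q_{\rm flip})\ge\kappa p/(4k)\ge p^{1-o(1)}$. The result follows from (8) with $L=\log p$ and $u<u'<1$.

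For Part 2, let $\pi_0=1-\pi_1$ and let $\pi'$ be the law of the other covariates. Then
$$
\pi(hf)=(\pi_0\pi_1)^{1/2}\sum_\theta\pi'(\theta)\{f(\theta\cup\{1\})-f(\theta)\}.
$$
The Cauchy–Schwarz inequality and (17) give
$$
V(P_t)\le\pi_0\pi_1\sum_\theta\pi'(\theta)^2\Big(\frac1a+\frac{e^t}b\Big)=3\pi_1p+3\pi_0e^t\,\pi'(|\theta|+1). \tag{18}
$$
Taking $f=h$ in (4) gives $V_0\ge3\pi_1p$. By (8) and (18), $V_s\sim V_0\sim3\pi_1p$ uniformly in $s\le u\log p$, for each $u<1$. Hence $\inf_s{\rm RCT}(s)\le\{1+o(1)\}/\log p$. Since ${\rm RCT}(s)\ge1/s$, this forces $s_{\rm opt}\ge\{1-o(1)\}\log p$. Part 2 of Theorem 2, with $\kappa=4\pi_0\pi_1$, supplies the reverse inequalities. ∎

*Proof of Corollary 3.* Each of the $T$ averages, $Y$ say, has variance between $1/(KN)$ and $K/N$. Also $E(Y^{-1})=1+E\{(Y-1)^2/Y\}\le1+K^2/N$. Thus Theorem 1 applies with $s_2=K^2T/N$, and $E(W_\theta^2)\ge e^{T/(2KN)}$.

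If $N\ge4K^2T/\log p$, then Theorem 1 and (18) give ${\rm IF}(h,Q)=O(p)$. The minimum of $N\,{\rm IF}(h,Q)$ is therefore $O(pT/\log p)$. On the other hand, Lemma 1 gives
$$
N\,{\rm IF}(h,Q)\ge N\max\{I,\ \kappa e^{T/(2KN)}-1\}.
$$
The first term excludes $N$ of larger order than $T/\log p$. For $N\le T/(4K\log p)$, the second is at least a constant times $p^2T/\log p$, which excludes these values too. The minimum is thus of exact order $pT/\log p$, while $N$ proportional to $T$ gives order $pT$. ∎

*Proof of Corollary 4.* We verify Assumption 2. Its first two conditions hold by hypothesis, and the third holds because $Q_{\rm ex}(\theta,\Theta_1)$ is constant on $\Theta_0$.

Let $\varphi$ be the posterior density of $\xi$. Stationary transitions from $\Theta_0$ to $\Theta_1$ have density $\min\{\pi(\Theta_0)b(\xi),\pi(\Theta_1)\varphi(\xi)\}/2$ in $\xi$. Define
$$
c(\xi)=\frac{T(\xi-\hat\xi)^{\rm T}\Sigma^{-1}(\xi-\hat\xi)}{k\log T},\qquad B_a=\{\xi:c(\xi)\le a\}.
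$$
For fixed $a$, uniformly on $B_a$, we have $b(\xi)\to b(\xi_0)$ and
$$
\log r=\{1-c(\xi)\}(k/2)\log T+O(1).
$$
The transition density is at most $\pi(\Theta_0)b(\xi)/2$, with equality on $B_a$ when $a<1$ and $T$ is large. For $a>1$, its mass outside $B_a$ is at most the normal tail probability $T^{-ak/2+o(1)}$. The volume of $B_a$ is proportional to $(aT^{-1}\log T)^{k/2}$.

It follows that $L\sim(k/2)\log T$, and that $\xi$ is asymptotically uniform on $B_1$ given a transition. Thus ${\rm pr}(X\ge u)=(1-u)^{k/2}$ on $[0,1]$. The unique maximizer of $u(1-u)^{k/2}$ is $u=2/(k+2)$, and Theorem 3 gives the result. ∎

*Proof of Corollary 5.* Fix $t\ge0$ and write $f-P_tf=\varrho_tf-\mathcal Kf$, where $\varrho_t(\theta)$ is the probability that $P_t$ moves. The function $\varrho_t$ is positive and continuous, and tends to $1/2$ as $|\theta|\to\infty$. In particular, $\varrho_*>0$.

After multiplication by the square root of the normal density, $\mathcal K$ becomes an operator on $L^2(\mathbb R)$ with a symmetric kernel bounded by $q(\theta,\vartheta)e^{-|\theta^2-\vartheta^2|/4}$. Its restriction to $[-n,n]^2$ is Hilbert–Schmidt. The row integrals of the remainder tend to zero uniformly as $n\to\infty$, so $\mathcal K$ is compact by Schur's test. The map $f\mapsto f-P_tf$ is thus self-adjoint and Fredholm. Its null space consists of the constants, so it has a bounded inverse on centred functions.

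Let $f$ be the centred solution of $f-P_tf=h$. As $\tau\to\infty$, $h$ tends weakly to zero, and hence so does $f$. By compactness, $\varrho_tf-h=\mathcal Kf\to0$ in norm. Therefore
$$
V(P_t)=\pi(hf)=\pi(h^2/\varrho_t)+o(1)\to2.
$$
Taking $t=0$ gives $I\to3$. Theorem 1 gives $\limsup{\rm IF}(h,Q_s)\le32/\varrho_*$ for every fixed $s$, so $\inf_s{\rm RCT}(s)\to0$. Since ${\rm RCT}(s)\ge1/s$, it follows that $s_{\rm opt}\to\infty$. ∎
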